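# The Cost of Ground Truth: Matching the Diffusion ODE Is Polynomially Harder than Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast samplers for diffusion probabilistic models (DPMs) are often tuned and ranked by their mean squared error (MSE) to the solution of the diffusion ODE from the same initial noise. Sampling in dimension $d$ is now known to be possible with a number of function evaluations (NFE) of $\tilde O(\sqrt d)$. In this paper, we prove that matching the ODE solution is polynomially harder. There is an absolute $c>0$ such that every algorithm needs more than $d^{1/2+c}$ evaluations, on some bounded data distribution, to reach a small constant MSE per coordinate. The initial noise is random, the denoiser is exact, and the algorithm may first be calibrated with $\exp(d^c)$ evaluations of the same model. The proof combines a distribution whose ODE amplifies exponentially small errors with a rank bound on what a buffer of model outputs can determine.

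## 1 Introduction

DPMs [1,2] turn Gaussian noise into data by repeatedly calling a denoiser. These calls dominate the cost of generation, so much effort has gone into solving the diffusion ODE with few of them [3,4,5].

Recent solvers add a searching stage. DC-Solver [6] computes reference trajectories for ten initial noises, and fits ratios that recombine the buffered model outputs so as to follow them. For conditional sampling, it also measures quality by the MSE to the reference endpoint. Other learned solvers use similar objectives [7]. All of them treat *matching the ground truth trajectory* as a proxy for *sampling well*. Two questions follow. How many evaluations does matching require, once the best possible compensation has been learned? And is it harder than the task it stands in for?

The second question can now be posed sharply, since Chen et al. [8] and Wang and Zhang [9] have shown that $\tilde O(\sqrt d)$ evaluations suffice for sampling. Their algorithms inject noise and do not return the ODE endpoint.

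In this paper, we show that no algorithm can return that endpoint at the same cost. Our lower bound of $d^{1/2+c}$ allows adaptive timesteps, arbitrary nonlinear processing of the buffer, exact arithmetic, and a searching stage of superpolynomial length.

## 2 Related Work

**Fast DPM samplers.** DDIM [3], DPM-Solver++ [4], UniPC [5] and DC-Solver [6] form linear combinations of model outputs. Kim et al. [10] observe that such an update cannot remove the error outside the span of the buffer. Our bound does not restrict the form of the update.

**Lower bounds.** Xun and Price [11] prove an $\tilde\Omega(\sqrt d)$ bound for sampling, and [8,9] determine how the cost grows with the permitted score error. Kou and Wang [12] bound the number of parallel rounds. These bounds all rely on permitting score errors. With exact scores, the upper bound of [8] shows that no lower bound for sampling can reach our exponent.

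**Borrowed ideas.** We use the sharp transition at which a random codeword becomes visible [11,13], blocks with staggered transitions [12], and codebooks of all sizes in one distribution [9]. We also use coset coding [14], Gaussian average-case analysis of linear measurements [15], and the treatment of preprocessing through many simultaneous instances [16]. Our rank argument is related to the classical Hankel rank test for exponential sums.

## 3 Method

### 3.1 Preliminaries: Searching and Sampling

Let $X\sim\pi$ have bounded support in $\mathbb R^d$, let $G\sim N(0,I)$, and use the inverse noise level $t=1/\sigma$ as time. The exact denoiser $v_t(y)=\mathbb E[X\mid tX+G=y]$ is the mean of the posterior, which is proportional to $e^{t x\cdot y-t^2|x|^2/2}\pi(dx)$. The diffusion ODE is
$$Y_t'=v_t(Y_t),\qquad Y_0=z\sim N(0,I).\tag{1}$$
We call $z$ the *seed*. DDIM is Euler's method for (1). We use two standard facts: $Y_t$ has the law of $tX+G$, and the Jacobian of $v_t$ is $t$ times the posterior covariance. For a final noise level $1/T$, the ground truth is $x^{\rm GT}=Y_T/T$.

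A **$(Q,N)$-solver** is a randomized algorithm with two stages.

1. *Searching.* It evaluates the denoiser and its Jacobian at $Q$ adaptively chosen pairs $(t,y)$, and keeps all the results.
2. *Sampling.* It receives a fresh seed $z$, evaluates the denoiser at $N$ adaptively chosen pairs, and outputs $\hat x$.

All other computation is free. DC-Solver is an example, including the computation of its reference trajectories.

### 3.2 Amplifying Small Errors

The hard distribution has three groups of coordinates: an *amplifier*, a *read-out* and a *probe*. Let $A$ and $B$ be large absolute integers, fixed in Appendices A and B. Put
$$K=\lfloor d^{c_0}\rfloor,\quad \lambda=K^A,\quad s=2\pi\lambda^2,\quad u=2\pi\lambda^{30},\quad n=\lceil u^{203}\rceil,\quad m=\lfloor d/4\rfloor,$$
where $c_0>0$ is small enough that $Kn\le d^{1/4}$. Write $\varphi,\Phi,\bar\Phi$ for the standard normal density, distribution function and tail.

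**Amplifier.** Fix a codebook of $M=\lceil1/\bar\Phi(u)\rceil$ unit vectors in $\mathbb R^n$ whose pairwise inner products are at most $u^{-100}$ in absolute value. Random vectors have this property. Let
$$I_0=[0,s],\qquad I_i=[u-2is,\;u-2is+s]\quad(1\le i\le K).$$
Let $\psi_i$ equal $-1$ on the lower half of $I_i$ and $+1$ on the upper half. Draw $R_0$ uniformly from $I_0$. Given $R_{i-1}$, draw $R_i\in I_i$ with density
$$\tfrac1s\left(1+\tfrac12\cos(R_{i-1}/\lambda)\,\psi_i(R_i)\right).\tag{2}$$
The amplifier is $(R_0,R_1\hat a_1,\dots,R_K\hat a_K)$, where the $\hat a_i$ are independent uniform codewords.

Block $i$ becomes visible when $tR_i\approx u$, so the ODE generates the $R_i$ one after another. We will show that it does so by approximately inverting their conditional distribution functions. Each stage typically multiplies an error by about $s/\lambda$, up to fixed powers of $K$.

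**Read-out.** Take binary linear codes $\mathcal C_1\subset\mathcal C_2$ of length $m$ such that $\mathcal C_2$ and $\mathcal C_1^\perp$ have distance at least $m/20$ and $\dim\mathcal C_2-\dim\mathcal C_1\ge m/10$. Random nested codes of rates $0.4$ and $0.6$ suffice. Assign a different coset of $\mathcal C_1$ in $\mathcal C_2$ to each label $(\lfloor R_0\rfloor,\dots,\lfloor R_K\rfloor)$. The read-out is a uniform word of that coset, written with entries $\pm10^{-3}$. Let $\nu$ be the joint law of the amplifier and the read-out.

### 3.3 Hiding an Error from the Buffer

**Probe.** Let $\varsigma$ be the uniform law on the sphere of radius $\sqrt{2m}$ in $\mathbb R^m\times\mathbb R^m$. For each integer $\ell\in[m/30000,\,3m/10000]$, draw $\lceil e^{\ell+2BK}\rceil$ uniform points $b\in\mathbb R^m$ of norm $\sqrt m$, and give each the weight $\mu_b=e^{-\ell}$. Appendix B fixes one outcome of these draws.

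For two such points $b,b'$ and an angle $\vartheta\in\{\pi l/(2d):0\le l\le d\}$, define the atom
$$O_\vartheta(b,b')=(b\cos\vartheta-b'\sin\vartheta,\ b\sin\vartheta+b'\cos\vartheta).$$
Call an array $\xi=(\xi_{\vartheta bb'})$ *valid* if its entries are at most $d$ in absolute value. With $\varepsilon=e^{-20BK}$, set
$$\pi_\xi\ \propto\ \Big(\varsigma+\varepsilon\sum_{\vartheta,b,b'}\mu_b\mu_{b'}\big(1+d^{-2}\xi_{\vartheta bb'}R_0\big)\,\delta_{O_\vartheta(b,b')}\Big)\,\nu,\tag{3}$$
and pad with zeros to dimension $d$. This law is supported in the ball of radius $\sqrt d$. It is within total variation $e^{-K}$ of $\pi^\circ=\varsigma\otimes\nu$.

### 3.4 Discussion

The atoms push the first amplifier coordinate by a tiny amount, which to first order is linear in $\xi$. Its coefficient matrix, indexed by $(b,b')$, has order $\sqrt{dK}$ singular values above $e^{-O(K)}$. In contrast, every linear functional of $\xi$ exposed by $N$ evaluations has rank at most $2N$. A solver with $N\ll\sqrt{dK}$ is therefore left with an uncertainty of at least $e^{-O(K)}$. The amplifier enlarges this uncertainty until it changes the label, and the read-out turns a changed label into an error of order $\sqrt d$.

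## 4 Main Results

**Theorem 1.** *There are absolute constants $c,T_0,d_0>0$ such that the following holds for $d\ge d_0$ and $T\ge T_0$. For every $(Q,N)$-solver with $Q\le\exp(d^c)$ and $N\le d^{1/2+c}$, there is a distribution $\pi$ supported in the ball of radius $\sqrt d$ for which*
$$\Pr\big[\,|\hat x-x^{\rm GT}|\le c\sqrt d\,\big]\le0.01.$$
*The probability is over the seed and the solver's randomness. In particular, the MSE per coordinate is at least $0.99c^2$. Moreover, $\pi$ is within total variation $\exp(-d^c)$ of a distribution that depends only on $d$.*

**Comparison with sampling.** Theorem 1.1 of [8], with exact scores and trade-off parameter $d^{-1/2}$, gives the following. If $\mathbb E|X|^2\le d$, then $O(\sqrt d\log^6(dT/\epsilon))$ evaluations suffice to sample the law of $x^{\rm GT}$ within total variation $\epsilon$.

**Corollary 2.** *Fix $T\ge T_0$, and consider distributions on the ball of radius $\sqrt d$ with exact denoisers. Sampling to inverse-polynomial accuracy takes $\tilde O(\sqrt d)$ evaluations, without searching. Matching the ground truth to a sufficiently small constant MSE per coordinate takes more than $d^{1/2+c}$ evaluations, after any polynomial amount of searching.*

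**Limitations.** The exponent $c$ from our proof is very small, and we do not determine the optimal one. The theorem concerns worst-case data and the exact ODE solution, which [6] approximates by a 999-step DDIM. It does not address the question in [9] of whether sampling itself needs $\sqrt d$ exact evaluations.

## 5 Conclusions

We have shown that reproducing the ground truth of the diffusion ODE costs polynomially more than sampling, and that learned compensation cannot remove the gap. A sampler with the best worst-case NFE must therefore, on some data, depart substantially from the trajectory that learned solvers are trained to follow.

## Appendix A. Analysis of the Amplifier

In this appendix the data consist of the amplifier alone. We write $x\lesssim y$ if $x\le K^Cy$ for all large $K$, where $C$ is absolute and **independent of $A$**. We take $A\ge10$ large compared with all these exponents.

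Put $\Lambda(y)=M\bar\Phi(y)$ and $H(y)=M\varphi(y)=-\Lambda'(y)$. Then $1\le\Lambda(u)\le2$, and $H/\Lambda$ is of order $u$ on $[u-2,2u]$. In block $i\ge1$ we use the coordinates $y_a=a\cdot Y^{(i)}$, one for each codeword $a$. The likelihood weight of $(R_i,\hat a_i)=(R,a)$ is
$$M^{-1}e^{tRy_a-t^2R^2/2}=\varphi(y_a-tR)/H(y_a).$$
The *leader* $*$ is the codeword with the largest coordinate in the seed. The *registers* are $w_i=y_*/t$ and $w_0=Y^{(0)}/t$.

### A.1 Assumptions

Let $L(q)=\sum_a\varphi(y_a-q)/H(y_a)$. We assume $|z^{(0)}|\le K$, and that the seed of every other block satisfies:

* **(R1)** $\max_a|y_a|\le u+1$, $\ K^{-2}\le\Lambda(y_*)\le2\log K$, and $\Lambda(y_a)\ge\Lambda(y_*)+K^{-2}$ for $a\ne*$.
* **(R2)** $\int_0^{u-K}|L-1|\le u^{-45}$ and $\int_{u-K}^\infty L\le K^3$.

**Lemma 3.** *These assumptions hold with probability $1-o(1)$.*

*Proof.* We show that each block fails with probability $O(K^{-2}\log K)$. The bound on $\max|y_a|$ and the lower bound on $\Lambda(y_*)$ are union bounds. Slepian's inequality, comparing with Gaussians of common correlation $u^{-100}$, gives $\Pr[\Lambda(y_*)>2\log K]\le2K^{-2}$. On $[-2u,2u]^2$, the density of a pair of coordinates is at most twice the product density. A union bound over pairs then gives the gap.

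For $q\le u-K$, delete from $L(q)$ the terms with $y_a>u-K/2$. This lowers its mean, which is $1$, by at most $\bar\Phi(K/2)$. The remaining second moment is at most $e^{-uK/3}+\exp(u^{-98})$. Hence $\mathbb E|L(q)-1|\le2u^{-49}$. For every $q$, the terms with $y_a\le u+1$ contribute $\Phi(u+1-q)$ to $\mathbb EL(q)$. Markov's inequality gives (R2). ∎

Call $a\ne*$ *high* if its seed coordinate exceeds $u-1$, and *low* otherwise. Let $L_{\rm low}$ be the part of $L$ due to low codewords. By (R2),
$$\sum_{a\text{ high}}\frac1{H(y_a)}\lesssim1,\qquad\int_0^\infty|L_{\rm low}(q)-1_{q<u}|\,dq\lesssim1.\tag{4}$$

From now on, $\mathbb E$ denotes posterior expectation. Near-orthogonality gives
$$y_a'=\mathbb E[R_i\,a\cdot\hat a_i]=\mathbb E[R_i1_{\hat a_i=a}]+O(u^{-99}).\tag{5}$$
Each $R_i$ occurs in at most two factors (2). Thus, given the other blocks, the posterior of $(R_i,\hat a_i)$ is proportional to its likelihood weight times a function whose values differ by a factor of at most $9$.

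Set $t_0=1$, $t_i=u/(u-2is-s/2)$ and $T_i=[t_{i-1},t_i]$. Then $|T_i|\le3s/u$ and $t_K<2$. For $R\in I_i$, we have $tR\le u-s/2$ before $T_i$ and $tR\ge u+s/2$ after it.

**Waiting blocks.** Let $t\le t_{i-1}$, and suppose that the coordinates of block $i$ are within $u^{-90}$ of their seed values. Every weight is at most $\varphi(s/3)$, because weights increase with $y_a$ and $H(y_*)\ge1$. The average of $L(tR)$ over $I_i$ is at least $1/2$, by (R2) if $t\ge u^{-3}$ and by (R1) otherwise. So each codeword has posterior probability at most $e^{-s}$. By (5), all coordinates move at speed at most $2u^{-99}$, which preserves the supposition.

**Locked blocks.** Call block $i$ *locked* if three conditions hold at time $t_i$: $w_i\in I_i$ is at distance $\gtrsim s$ from both ends, the non-leader coordinates are at most $u+1$, and (4) holds for their current values.

For $t\ge t_i$, (4) bounds the total non-leader weight by $e^{-2s}$. The leader's weight has integral at least $1/3$ over $I_i$. Hence the non-leaders have total probability at most $e^{-s}$, and move at speed at most $2u^{-99}$. Given the leader, the likelihood of $R_i$ is proportional to $e^{-t^2(R_i-w_i)^2/2}$. Therefore $|w_i'|=O(1)$, and the three conditions persist until time $2$. Likewise, if $w_0(1)$ is within $K$ of $I_0$, it stays so and $|w_0'|=O(K)$.

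### A.2 Local Amplification

A state at time $1$ is *admissible* if $w_0$ is within $K$ of $I_0$ and all codeword coordinates are within $u^{-95}$ of their seed values. Consider a line segment of admissible states, indexed by $\theta\in[0,1]$, and write $\delta=\partial_\theta$. Assume that in every block
$$\max_a|\delta y_a(1)|\le u^{-40}|\delta w_0(1)|.\tag{6}$$

Let $D(t)$ be the maximum of $|\delta Y^{(0)}|$ and of all the $|\delta y_a|$, over all blocks and all times in $[1,t]$. A quantity is *negligible* if its size is at most $u^{-30}$ and its $\theta$-derivative has size at most $u^{-30}D$. For a function $g$ of the data,
$$\delta\,\mathbb Eg=t\operatorname{Cov}(g,X\cdot\delta Y),\qquad|\delta\,\mathbb Eg|\lesssim uD\,\mathbb E|g|.\tag{7}$$
Consequently, the error in (5) is negligible. Also, a coordinate whose posterior probability has stayed below $e^{-s}$ satisfies $|\delta y_a|\le2u^{-40}D$.

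Work on $T_i$, and suppose that blocks $1,\dots,i-1$ are locked. We condition these blocks on their leaders, and replace the likelihood of the later blocks by $1$. By (R2), that likelihood, given $R_i$, is $1+O(Ku^{-45})$, and its $\theta$-derivative is $O(Ku^{-39}D)$. By (7), the two replacements change $\mathbb Eg$ negligibly whenever $|g|\le u$.

After these replacements, the effective prior of $R_i$ is $\rho=(1+\gamma\psi_i)/s$. Here $\gamma(t,w_0,\dots,w_{i-1})$ is the mean of $\frac12\cos(R_{i-1}/\lambda)$ under the prior weighted by $\prod_{l<i}e^{-t^2(R_l-w_l)^2/2}$. Its first and second derivatives are $\lesssim s^4$. Define
$$F(y)=\int\rho(R)\Phi(y-tR)\,dR,\qquad f=\partial_yF,\qquad k=-\partial_tF,\qquad Z=\sum_a\frac{f(y_a)}{H(y_a)},$$
where the partial derivatives hold $\gamma$ fixed. The function $f$ and its first derivatives in $y,\gamma$ are $O(1/s)$. The same quantities for $k$ are $O(u/s)$, and $k\ge uf/2$. Up to negligible terms,
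$$y_a'=\frac{k(y_a)}{H(y_a)Z},\qquad w_l'=\frac{\mathbb ER_l-w_l}{t}\quad(l<i).\tag{8}$$

When $F,f,k,H,\Lambda$ have no argument, they are evaluated at $y_*$. Put
$$\Psi=\log F-\Lambda,\quad\beta=Z-\frac fH-F,\quad\omega=sH,\quad h=1+|y_*-u|,\quad\Omega=\frac{h\omega}{(1+\omega)^2}.$$
Differentiating $\Psi$ along (8) gives the identity behind the construction:
$$\Psi'=-\frac{k\beta}{FZ}+\frac{\partial_\gamma F}{F}\gamma'+\Big(\frac fF+H\Big)\cdot\text{negligible}.\tag{9}$$

**Lemma 4.** *Throughout $T_i$, (4) holds. For high $a$, the value $H(y_a)$ is $\gtrsim u$ and within a factor $K^5$ of its seed value. Moreover,*
$$F\gtrsim1,\qquad f+H\gtrsim\frac{1+\omega}s,\qquad Z\lesssim1+\frac1\omega\lesssim Z,\qquad|\beta|+|\partial_\gamma\beta|\lesssim\frac hs,\qquad\frac hZ\lesssim1,\tag{10}$$
$$\int_{T_i}\Omega\,dt\lesssim u^{-2}.\tag{11}$$
*Block $i$ is locked at time $t_i$.*

*Proof.* Let $\Lambda_a^0$ be the seed value of $\Lambda(y_a)$. At time $t_{i-1}$ we have $\Psi=-\Lambda_*^0+O(1/u)$. We argue by continuity under three hypotheses:

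* $|\Psi+\Lambda_*^0|\le K^{-3}$;
* $\Lambda(y_a)\ge K^{-4}\Lambda_a^0$ for high $a$;
* the low coordinates are within $u^{-90}$ of their seed values.

By (5), no coordinate decreases by more than a negligible amount. The hypotheses therefore give (4), the claims about $H(y_a)$, and $\omega\lesssim su$.

The first hypothesis gives $F\ge K^{-2}/2$. If $\Lambda\le K^{-2}/2$, it also gives $F\le1-K^{-2}/4$. In that case $w_i\in I_i$ is at distance $\gtrsim s$ from both ends, and $f\ge1/(5s)$. If instead $\Lambda>K^{-2}/2$, then $\omega\gtrsim su$ and $h\le2$. This proves the first two bounds in (10).

By (4), the sum $Z-f/H$ is within $\lesssim1/s$ of $\int\rho(R)1_{tR<u}\,dR$. The value $F$ is within $O(h/s)$ of the same integral. This bounds $\beta$, and replacing $\rho$ by $\psi_i/s$ bounds $\partial_\gamma\beta$.

The upper bound on $Z$ follows from (4). For the lower bound, use $Z=F+f/H+\beta$ when $y_*\le u+1$. When $y_*>u+1$, use $Z\ge f/H$ and $\omega\le1$. Since $\omega\le Csu\,e^{-u(y_*-u)}$ for $y_*\ge u$, and $u-y_*\lesssim1/u$ always, we also obtain
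$$|y_*-u|/Z\lesssim1/u.\tag{12}$$
This completes (10).

We now improve the hypotheses. By (9), $|\Psi'|\lesssim u/s^2+s^4$, so $\Psi$ changes by $\lesssim1/s$. For high $a$ we have $|y_a-u|\lesssim\Lambda_a^0/u$. Then (8) and (12) give
$$\big|(\Lambda(y_a)-\Lambda(y_*))'\big|\lesssim\frac us\,\frac{|y_a-y_*|}{Z}+u^{-29}\Lambda_a^0\lesssim\frac{\Lambda_a^0}{s}.$$
This difference therefore changes by $\lesssim\Lambda_a^0/u$. By (R1), $\Lambda(y_a)\ge K^{-3}\Lambda_a^0$. A low codeword has probability $\lesssim1/H(u-\frac12)\le e^{-u/3}$, so its coordinate moves at speed at most $2u^{-99}$. All three hypotheses thus persist.

While $\Lambda\le K^{-2}/2$, (8) and (10) give $-\omega'=y_*\omega y_*'\gtrsim u^2\omega/(1+\omega)$. Also $h\le2+\log_+(1/\omega)$. This period contributes $\lesssim u^{-2}\int h\,d\omega/(1+\omega)\lesssim u^{-2}$ to (11). The rest of $T_i$ contributes $\lesssim(s/u)/(su)=u^{-2}$.

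Finally, at time $t_i$ the bound $F\gtrsim1$ forces $y_*\ge u+s/4$. Hence $\Lambda\le K^{-2}/2$, and the block is locked. ∎

By induction, Lemma 4 applies to every block of every admissible trajectory.

**Lemma 5.** *Let $\Delta=|\delta w_{i-1}(t_{i-1})|>0$. Suppose that $D(t_{i-1})\le\sqrt\lambda\,\Delta$. Suppose also that, throughout $T_i$, $w_{i-1}\in I_{i-1}$ and $|\sin(w_{i-1}/\lambda)|\ge K^{-3}$. Then*
$$|\delta w_i(t_i)|\ge K\Delta,\qquad D(t_i)\le\sqrt\lambda\,|\delta w_i(t_i)|.$$

*Proof.* The ends and midpoint of $I_{i-1}$ are multiples of $\pi\lambda$. The effective prior of $R_{i-1}$ is therefore constant within distance $\lambda K^{-3}$ of $w_{i-1}$. Hence
$$\delta\gamma=-\frac{e^{-1/(2t^2\lambda^2)}}{2\lambda}\sin(w_{i-1}/\lambda)\,\delta w_{i-1}+O(e^{-K}D).\tag{13}$$
Put $\eta=\Delta/\lambda$ and $\mathcal E=u\max_{a\text{ high}}|\delta y_a|$. We argue by continuity under the hypotheses
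$$D\le\lambda^2\Delta,\qquad|\delta w_{i-1}|\le2\Delta,\qquad|\delta\Psi|\le\eta,\qquad\mathcal E\le\sqrt\lambda\,\eta.$$
At time $t_{i-1}$, both $|\delta\Psi|$ and $\mathcal E$ are at most $\eta/u$. This holds because the block has been waiting, and because $\int\psi_i=0$ gives $|\partial_\gamma F|\le e^{-s}$ at that time.

*The leader.* By (13), $|\delta\gamma|\lesssim\eta$. The identity
$$\delta\Psi=(f/F+H)\,\delta y_*+(\partial_\gamma F/F)\,\delta\gamma\tag{14}$$
and (10) give $|\delta y_*|\lesssim s\eta/(1+\omega)$. For the leader and the high codewords, $|\partial_y(f/H)|\lesssim u/(sH)$. With (4), this yields $|\delta Z|\lesssim Z\eta+\mathcal E/s+u|\delta y_*|/\omega$. Therefore
$$|\delta(1/Z)|\lesssim\eta\,(1/Z+us\Omega/h).\tag{15}$$

*The high codewords.* By (8), $\Lambda(y_a)'=-k(y_a)/Z+H(y_a)\cdot\text{negligible}$. By (15), $|\delta(k(y_a)/Z)|\lesssim\eta(u/s+u^2\Omega)$, and by (11) its integral is $\lesssim\eta$. Dividing by $H(y_a)$ and using Lemma 4 gives $\mathcal E\lesssim\eta$.

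*The earlier registers.* The leader's probability $p=f/(HZ)$ satisfies $p(1-p)\lesssim\Omega$. Each $R_l$ has range $s$, so
$$|\operatorname{Cov}(R_l,R_i1_{\hat a_i=*})|\lesssim s^2+us\,p(1-p).$$
The high codewords have total probability $\lesssim1/s$. Now (7) and (8) give $|\delta w_l'|\lesssim(s^2+us\Omega)D$ for $l<i$. Hence $\int|\delta w_l'|\lesssim s^4\Delta/u$ and $\int|\delta\gamma'|\lesssim s^8\Delta/u$. In particular, $|\delta w_{i-1}|=(1+o(1))\Delta$. Together with the two previous steps, this gives $D\lesssim\lambda\Delta$.

*The quantity $\Psi$.* We have
$$|\delta(k/F)|\lesssim\frac us\,(\eta+|\delta y_*|),\qquad|\delta\beta|\lesssim\frac{\eta h}s+\frac{\eta}{1+\omega},\qquad|\delta(\partial_\gamma F/F)|\lesssim\eta.$$
Combining these with (10) and (15),
$$\Big|\delta\frac{k\beta}{FZ}\Big|\lesssim\eta\Big(\frac u{s^2}+\frac{u^2\Omega}s\Big).$$
Differentiating (9) in $\theta$ and integrating in $t$ gives $|\delta\Psi|\lesssim\eta/s+s^8\Delta/u\lesssim\eta/s$. All four hypotheses have been improved, so they hold throughout $T_i$.

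At time $t_i$ we have $H\le e^{-s}$ and $f=O(1/s)$. Also $|\partial_\gamma F|\gtrsim1$, since it equals the distance from $w_i$ to the nearer end of $I_i$, divided by $s$, up to $O(1/s)$. By (13), $|\delta\gamma|\gtrsim\eta$. Thus (14) gives $|\delta w_i|\gtrsim s\eta\ge\lambda\Delta$. Both conclusions follow when $A$ is large. ∎

### A.3 Global Amplification

**Proposition 6.** *Take two admissible states whose connecting segment satisfies (6) and $|\delta w_0(1)|\ge K^{-K/2}$. Suppose that the first trajectory has $w_i(2)\in I_i$ and $|\sin(w_i(2)/\lambda)|\ge K^{-2}$ for all $i$. Then some register differs by more than $K^3$ between the two trajectories at time $2$.*

*Proof.* Suppose not. Register $i$ drifts by $O(K)$ after time $t_i$, so the two values of $w_i(t_i)$ differ by at most $2K^3$.

We show by induction on $i$ that, for every $\theta$, we have $|\delta w_i(t_i)|\ge K^{i-K/2}$ and $D(t_i)\le\sqrt\lambda\,|\delta w_i(t_i)|$. The case $i=0$ follows from the assumptions. If the claim holds for $i-1$, then $w_{i-1}(t_{i-1})$ is monotone in $\theta$. On $T_i$, all values of $w_{i-1}$ are then within $3K^3$ of the first trajectory's $w_{i-1}(2)$. Lemma 5 applies for every $\theta$ and gives the claim for $i$.

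At $i=K$, monotonicity gives a difference of at least $K^{K/2}$, a contradiction. ∎

## Appendix B. Analysis of the Probe

### B.1 Assumptions

Let $z^{\rm p}\in\mathbb R^{2m}$ be the probe part of the seed, and put $\mathcal Z(y)=\int e^{y\cdot x}\varsigma(dx)$. Every exponential tilt of $\varsigma$ has covariance at most $2I$. Orthogonally to the tilt, this follows from symmetry. Along the tilt, it follows from strong log-concavity of the one-dimensional marginal.

Under $\pi^\circ$, the probe trajectory therefore satisfies $tY_t=\tau(t)z^{\rm p}$ with $\tau(t)\ge t$. On $[0,1]$ we have $\tau\le e$ and $1\le\tau'\le3e$. Define the array
$$\kappa_t(\vartheta,b,b')=\mu_b\mu_{b'}\,\frac{\exp\big(\tau(t)\,z^{\rm p}\cdot O_\vartheta(b,b')\big)}{\mathcal Z(\tau(t)z^{\rm p})}.$$

Write $(z_1,z_2)=O_\vartheta^{-1}z^{\rm p}$. The difference $|z_1|^2-|z_2|^2$ changes sign between $\vartheta=0$ and $\vartheta=\pi/2$. So if $|z^{\rm p}|^2\le d$, some grid angle makes it $O(1)$. We fix one such angle and call it *the angle of the seed*.

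Let $p$ be the density of $x\cdot z^{\rm p}$ for $x\sim\varsigma$, so that $p(x)\propto(1-x^2/(2m|z^{\rm p}|^2))^{m-3/2}$. Put
$$J=\lfloor\sqrt{mK}/100\rfloor,\qquad x_j=m/100+j\sqrt{m/K}\quad(1\le j\le J).$$

A seed is *regular* if it satisfies the assumptions of Appendix A.1, its read-out part has $\ell_1$ norm at most $m$, and the following hold.

* **(P1)** $\big||z^{\rm p}|^2-2m\big|\le m^{2/3}$, and every atom has inner product at most $0.06m$ with $z^{\rm p}$.
* **(P2)** The entries of $\kappa_t$ sum to at most $e^{5BK}$ for all $t\le1$.
* **(P3)** At the angle of the seed, each $j$ has points $b_j,b_j'$ such that $b_j\cdot z_1$ and $b_j'\cdot z_2$ are within $e^{-BK}$ of $x_j$. Their weights are within a factor $d^{O(1)}$ of $\sqrt{p(2x_j)}$.

**Lemma 7.** *The points can be fixed so that a seed is regular with probability $1-o(1)$.*

*Proof.* The read-out condition and (P1) follow from Gaussian tail bounds, as there are at most $e^{0.0006m+o(m)}$ atoms.

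Each entry of $\kappa_t$ is $\mu_b\mu_{b'}$ times a likelihood ratio of mean $1$. The sum therefore has mean at most $d^{O(1)}e^{4BK}$. Its logarithm is $O(d)$-Lipschitz in $t$, so Markov's inequality on a grid gives (P2).

For uniform $b$, the density of $b\cdot z_1$ is $p_1(x)\propto(1-x^2/(m|z_1|^2))^{(m-3)/2}$. At the angle of the seed, $p_1(x_j)$ is within a factor $d^{O(1)}$ of $\sqrt{p(2x_j)}$. The level $\ell=\lceil-\log p_1(x_j)\rceil$ lies in the allowed range. It misses the required window with probability at most $\exp(-e^{BK})$. The same holds for $z_2$. Fubini's theorem and Lemma 3 finish the proof. ∎

### B.2 Response to the Hidden Array

Fix a regular seed. Let $U^\circ(t)$ be the trajectory of the amplifier alone. Let $\Sigma_t$ be its posterior covariance, and let $P(1,t)$ be the derivative of its flow from time $t$ to time $1$. With $e_0$ the direction of $R_0$, define
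$$\chi(t)=P(1,t)\Sigma_te_0=(\chi_0(t),\chi_\perp(t)).$$

**Lemma 8.** *For $t\le1$, we have $K^{-3}/2\le\chi_0\le u$ and $|\chi_\perp|\le u^{-45}$. For valid $\xi$, the amplifier part $U_\xi$ of the trajectory for $\pi_\xi$ is admissible at time $1$, and*
$$U_\xi(1)=U^\circ(1)+\frac{\varepsilon}{d^2}\int_0^1\langle\xi,\kappa_t\rangle\chi(t)\,dt+O(e^{-29BK}).\tag{16}$$
*On $[1,2]$, $U_\xi$ stays within distance $1$ of the amplifier-only trajectory started from $U_\xi(1)$.*

*Proof.* For $t\le1$ all blocks are waiting, so $\|\mathbb E\hat a_i\hat a_i^\top\|\le e^{-s}+u^{-100}$. Cauchy–Schwarz gives
$$\Sigma_t=\operatorname{Var}(R_0)\,e_0e_0^\top+O(u^{-48}).$$
The posterior of $R_0$ is a truncated Gaussian times a function whose values differ by a factor of at most $3$. Thus $\operatorname{Var}(R_0)\le\min(s^2,3/t^2)$. Since $Y^{(0)}_t\in z^{(0)}+[0,ts]$, the posterior density is $O(K)$, so $\operatorname{Var}(R_0)\ge K^{-3}$.

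Without the $O(u^{-48})$ term, the linearized flow multiplies $e_0$ by a factor in $[1,2s^3]$ and fixes $e_0^\perp$. Variation of constants gives the bounds on $\chi$. It also shows that all linearized flows within $[0,1]$ have norm at most $u$.

Next consider the read-out. Its likelihood under a coset, relative to the full cube, is
$$1+\sum_{0\ne S\in\mathcal C_1^\perp}\pm\prod_{l\in S}\tanh(10^{-3}tY_l).$$
For $t\le2$ the read-out coordinates satisfy $\sum|Y_l|\le2m$. Every $S$ has size at least $m/20$, so the sum has size at most $e^{-m/20}\prod_l(1+10^{-3}e\,t|Y_l|)\le e^{-m/30}$. Ignoring the read-out changes the other velocities by $e^{-\Omega(d)}$.

Let $W_0$ and $W$ be $\varepsilon\sum\kappa$ and $\varepsilon d^{-2}\langle\xi,\kappa\rangle$, with $\kappa$ evaluated at the current probe state. By (3), the amplifier velocity is its unperturbed velocity plus
$$\frac{W\,\Sigma e_0}{1+W_0+W\,\mathbb ER_0},$$
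where the moments are those of the amplifier alone at its current state. The probe velocity changes by $O(\sqrt d\,W_0)$.

By (P2), $W_0\le2e^{-15BK}$ near the unperturbed trajectory. The linearized flows, the second derivatives of the unperturbed fields, and $\nabla\log\kappa$ are all $d^{O(1)}$. Variation of constants shows that the trajectories deviate by at most $d^{O(1)}e^{-15BK}$, which gives admissibility. It also gives (16), with remainder $d^{O(1)}e^{-30BK}$.

For $t\in[1,2]$ we have $\tau\ge1$, so $\mathcal Z(\tau z^{\rm p})\ge\mathcal Z(z^{\rm p})^\tau\ge e^{\tau m/2}$. The last step integrates $e^xp(x)$ over $[m,m+1]$. By (P1), $W_0\le e^{-m/3}$ near the unperturbed probe trajectory, and the probe therefore stays near it. The amplifier field is $O(Ku^2)$-Lipschitz, and $Ku^2=o(d)$. Grönwall's inequality gives the last claim. ∎

### B.3 Rank of the Response

Define the compact convex set of arrays
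$$\mathcal K(z)=\Big\{\int_0^1(\chi_0+r\cdot\chi_\perp)\,\kappa_t\,dt:\ |r|\le u^{41}\Big\}.$$
By Lemma 8, the weights $\chi_0+r\cdot\chi_\perp$ lie in $[1/d,d]$.

**Lemma 9.** *If $B$ is large, then for every regular seed and every array in $\mathcal K(z)$, the $J\times J$ submatrix indexed by $(b_j,b_l')$ has all singular values at least $e^{-(B-5)K}$.*

*Proof.* Let $g_j(\tau)^2=p(2x_j)e^{2\tau x_j}/\mathcal Z(\tau z^{\rm p})$, with $g_j>0$. Thus $g_j^2$ is the $\tau$-tilt of the density $p$, evaluated at $2x_j$.

The function $V=-\log p$ satisfies $V''\ge c_1/m$ everywhere. It satisfies $V''\le C/m$ on an interval that contains, with a margin of order $m$, the modes of all tilts with $0\le\tau\le e$. The peak heights of these tilts are therefore of order $m^{-1/2}$. In particular, $g_j\le1$.

Let $\alpha\in\mathbb R^J$ be a unit vector whose largest entry in absolute value is $\alpha_j$. Put $\tau_j=V'(2x_j)\in(0,0.03)$, and consider $\tau\in[\tau_j,\tau_j+\sqrt{K/m}]$. The mode of the tilt is within $O(\sqrt{Km})$ of $2x_j$. So, for a large absolute integer $C_1$,
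$$g_j\ge e^{-CK},\qquad g_l\le e^{-c_2(l-j)^2/K}\quad\text{when }|l-j|>C_1K.$$

The variable $\zeta=\exp((\tau-\tau_j)\sqrt{m/K})$ ranges over $[1,e]$. The sum $\sum_{|l-j|\le C_1K}\alpha_lg_l/g_j$ is a Laurent polynomial in $\zeta$, with exponents at most $C_1K$ in absolute value and with constant term $\alpha_j$.

The coefficients of a polynomial of degree $q$ are at most $C^q$ times its $L^2[1,e]$ norm, as one sees by expanding in Legendre polynomials. The near terms of $\sum\alpha_lg_l$ thus have $L^2(d\zeta)$ norm at least $e^{-O(C_1K)}|\alpha_j|$. The far terms total at most $Je^{-c_2C_1^2K}|\alpha_j|$, which is much smaller when $C_1$ is large.

It follows that the Gram matrix $\int_0^1(\chi_0+r\cdot\chi_\perp)g_jg_l\,dt$ has smallest eigenvalue at least $e^{-C_2K}$, with $C_2$ independent of $B$. By (P3), our submatrix is obtained from it by changing each entry by $O(d\,e^{-BK})$ and rescaling the rows and columns by factors $d^{\pm O(1)}$. Any $B\ge C_2+10$ suffices. ∎

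## Appendix C. Proof of Theorem 1

Suppose that $Q\le e^K$ and $N\le J/4$. Draw the entries of $\xi$ independently from $N(0,1)$. The array is valid with probability $1-o(1)$. On invalid arrays we define the solver's behavior arbitrarily and count it as failing.

**Step 1: What the buffer reveals.** We strengthen the oracle so that it returns the unnormalized posterior moments of (3). These have order at most one during sampling and at most two during searching. They determine the original answers, and they are affine in $\xi$. Let $\mathcal V$ be the span of their coefficient arrays over both stages.

At a fixed angle, any linear combination of the arrays from one sampling evaluation has the form
$$k_1(b)\,k_2(b')\,(\alpha_0+\alpha_1\cdot b+\alpha_2\cdot b').$$
As a matrix indexed by $(b,b')$, it has rank at most $2$. For a searching evaluation, the last factor is quadratic and the rank is at most $m+2\le d$.

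**Step 2: Searching does not cover a fresh seed.** Call a sampling run *easy* if its seed is regular and the Euclidean distance from $\mathcal K(z)$ to $\mathcal V$ is below $e^{-BK}$. We claim that a run is easy with probability $o(1)$.

Fix $\xi$ and the searching stage, and perform $g=\lceil e^{2K}\rceil$ independent sampling runs. With probability $1-o(1)$, every point selected in (P3) for one seed has inner product at most $m^{2/3}$ with both halves of every other seed, at every angle. Assume this event.

Suppose that $g'$ easy runs share an angle. For each, choose an array in its set $\mathcal K(z)$ within $e^{-BK}$ of its space $\mathcal V$. Sum these arrays, and restrict the sum to the $g'J$ selected rows and columns.

Each entry of $\kappa_t$ is a product of two factors of the form $\mu_be^{\tau b\cdot z_1}/\sqrt{\mathcal Z}$, with $z_2$ in place of $z_1$ for columns. Such a factor is $d^{O(1)}$ for a point selected by the same seed. It is $e^{-\Omega(d)}$ for a point selected by another seed, since $\mu_b\le e^{-m/30000}$ and $\mathcal Z\ge1$. The restricted sum is therefore block diagonal up to $e^{-\Omega(d)}$. By Lemma 9, all its singular values are at least $\frac12e^{-(B-5)K}$.

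By Step 1, the same matrix is within $ge^{-BK}$ of a matrix of rank at most $dQ+2Ng'$. This distance is below its smallest singular value. Hence $g'J\le dQ+2Ng'$, which gives $g'\le dQ$. Summing over the angles, a run is easy with probability at most $(d+1)dQ/g+o(1)=o(1)$.

**Step 3: A second model with the same answers.** Suppose that the seed is regular and the run is not easy. Project $\mathcal K(z)$ onto $\mathcal V^\perp$, and let $e_*$ be the unit vector pointing to the point of least norm in the projection. By convexity, $e_*$ has inner product at least $e^{-BK}$ with every array in $\mathcal K(z)$. So the vector $\Gamma=\int_0^1\langle e_*,\kappa_t\rangle\chi(t)\,dt$ satisfies
$$\Gamma_0-u^{41}|\Gamma_\perp|\ge e^{-BK}.\tag{17}$$

Given the seed, the solver's randomness and all the answers, the projection of $\xi$ onto $\mathcal V^\perp$ is standard Gaussian. This follows by conditioning on one linear measurement at a time. Obtain $\tilde\xi$ by resampling the component of $\xi$ along $e_*$. In the excluded cases, set $\tilde\xi=\xi$.

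Then $(z,\tilde\xi)$ has the law of $(z,\xi)$, and the solver outputs the same $\hat x$ for both arrays. With probability $1-o(1)$, both are valid and $|\langle\tilde\xi-\xi,e_*\rangle|\ge1/K$. By (16) and (17), the segment from $U_\xi(1)$ to $U_{\tilde\xi}(1)$ then satisfies (6), and
$$|\delta w_0(1)|\ge e^{-22BK}\ge K^{-K/2}.$$

**Step 4: The two ground truths are far apart.** Fix a valid array and let the seed be random. For $t\ge2$, put $\bar w_i(t)=\max_a a\cdot Y_t^{(i)}/t$ and $\bar w_0(t)=Y_t^{(0)}/t$. For a regular seed, $\bar w_i(2)$ is within $1$ of the register in Proposition 6, by Lemma 8.

Under the law $Y_t=tX+G$, the maximizing codeword is $\hat a_i$ except with probability $e^{-u}$. Since $(Y_t/t)'=-\mathbb E[G\mid Y_t]/t^2$, the mean of $|\bar w_i'(t)|$ is at most $2/t^2$. By Markov's inequality, with probability $1-O(1/K)$ no $\bar w_i$ changes by more than $K^2$ on $[2,T]$.

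Draw $X$ from the posterior given $Y_T$. Then $X\sim\pi_\xi$ and $x^{\rm GT}=X+G/T$, with $G$ standard Gaussian and independent of $X$. With probability $1-o(1)$:

* $|\bar w_i(2)-R_i|\le2K^2$ for every $i$;
* every $R_i$ is at distance at least $2\lambda K^{-2}$ from $\pi\lambda\mathbb Z$, because its density under $\nu$ is at most $3/(2s)$;
* the read-out part of $G$ has norm at most $2\sqrt m$.

Apply this to both $\xi$ and $\tilde\xi$. The first two properties give the remaining hypothesis of Proposition 6. Some register therefore differs by more than $K^3$, and the corresponding values of $R_i$ differ by more than $1$.

The two read-outs thus lie in different cosets, at distance at least $2\cdot10^{-3}\sqrt{m/20}$. For $T\ge T_0=4\cdot10^4$, the two ground truths are more than $10^{-4}\sqrt d$ apart, with probability $1-o(1)$.

**Step 5: Conclusion.** Say that the solver succeeds if its error is at most $10^{-5}\sqrt d$. Let $q$ be its probability of success, conditional on everything except the resampled component. The arrays $\xi$ and $\tilde\xi$ are conditionally independent and identically distributed. By Step 4, their common output succeeds for both with probability $o(1)$. Hence $\mathbb Eq^2=o(1)$, and so $\mathbb Eq=o(1)$.

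For large $d$, some valid $\xi$ therefore has success probability at most $0.01$. Since $J=\Theta(\sqrt{dK})$, the theorem follows with $c=\min(c_0/3,10^{-5})$. ∎
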